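\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Langevin dynamics and steepest descent without smoothness:\\
selection of the limit and the optimal time horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An underdamped Langevin system that is cooled by linear feedback is known to converge to a gradient flow when the ratio $\eps$ of target to simulation temperature tends to zero, provided that the force is Lipschitz continuous and the time interval is fixed. We remove both restrictions. For every confining, locally Lipschitz potential that obeys the chain rule, the limit is steepest descent with respect to the limiting subdifferential, so the noise discards spurious solutions of the Clarke inclusion. The known rate $\sqrt\eps$ turns out to require only semiconvexity. If the potential is definable in an o-minimal structure, then, without any smoothness or nondegeneracy, the dynamics follows a possibly broken descent line up to any time of order $o(1/(\eps\log(1/\eps)))$. This horizon is optimal, including the logarithm.
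\end{abstract}

\section{Introduction}

Dynamics with momentum and noise serve both to sample Gibbs measures and to minimise functions. In the second role one expects them to behave like gradient descent when the temperature is low. The landscapes of interest, however, are seldom smooth and nondegenerate. Loss functions of rectifier networks have kinks, and symmetry or overparametrisation produces continua of minima.

Breiten, Hartmann, Neureither and Sharma \cite{BHNS} justified this expectation for the feedback-controlled Langevin equation of Chen, Georgiou and Pavon \cite{CGP}. Let $\eps$ be the ratio of target to simulation temperature. Their main theorem states that, if $\nabla V$ is globally Lipschitz, the position converges almost surely to the gradient flow of $V$, uniformly on each fixed interval $[0,T]$, with root mean square error $C\sqrt\eps$. The constant is exponential in $T$ and in the Lipschitz constant. The theorem therefore gives no information on discontinuous forces or on times beyond the order $\log(1/\eps)$. The large and moderate deviation principles for this scaling \cite{CF,CLL} also concern Lipschitz coefficients and bounded intervals. For the related small-mass limit, localisation handles forces that are regular away from a set which the process avoids \cite{HHV,DNT}.

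Two lines of work on first-order dynamics come closest to our questions. The first concerns the zero-noise limit for irregular drift. Limit paths are known to be Filippov solutions \cite{BOQ}, which for a gradient means solutions of the Clarke inclusion. Finer selection results are available in dimension one \cite{BB} and at special point singularities \cite{DM}. The second line concerns long times. Isolated wells confine the process for exponentially long \cite{FW}, whereas it diffuses along a nondegenerate manifold of minima on the time scale $1/\eps$ \cite{Katz}. For singular zero sets of real-analytic potentials, Larsson \cite{Larsson} identifies a candidate motion through convergence of Dirichlet forms, without proving convergence of the process. Dereich and Kassing \cite{DK} prove convergence of paths for $C^2$ {\L}ojasiewicz potentials when the noise amplitude decays like $t^{-\alpha}$ with $\alpha>1$. Lai and Song \cite{LS} bound the diameter of deterministic subgradient sequences for definable functions.

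In this paper we extend the theorem of \cite{BHNS} in three ways. Theorem~\ref{thm:select} assumes no continuity of the force and identifies the limit more precisely than the Clarke inclusion does, in every dimension. Theorem~\ref{thm:rate} contains the theorem of \cite{BHNS} and shows that no upper bound on the Hessian is needed for its conclusions. Theorem~\ref{thm:long} carries the approximation to the horizon $o(1/(\eps\log(1/\eps)))$ for all tame, locally Lipschitz potentials. Proposition~\ref{prop:sharp} shows that no longer horizon is possible in this class.

Theorems~\ref{thm:select} and~\ref{thm:long} rest on one pathwise dissipation inequality, tested against different vector fields. Its proof adapts the Feynman--Kac estimates used for heat kernels and hydrodynamic limits \cite{Davies,KL}; see also \cite{LZ}. Passing to the limit in a dissipation inequality is a standard strategy for gradient flows \cite{AGS}, and it was applied to Langevin equations in \cite{DLPS}. The first of our two constructions of test fields is a version of the path method for spectral gaps \cite{HKS}, and vector fields were used to bound hitting times of Langevin algorithms in \cite{ZLC}. The second strengthens the Kurdyka--{\L}ojasiewicz inequality \cite{Kur,BDLS}. It combines the curve selection argument behind that inequality with the Lipschitz selection theorem of Fefferman and Shvartsman \cite{FS}.

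Section~\ref{sec:model} sets up the model, and Section~\ref{sec:limit} states the limit theorems. Section~\ref{sec:examples} treats two examples, and Section~\ref{sec:discussion} lists what remains open. The theorems are proved in the appendices.

\section{Langevin dynamics in a nonsmooth potential}\label{sec:model}

At fixed simulation temperature $1/\bar\beta$, the time-rescaled controlled equation of \cite{BHNS} reads
\begin{equation}\label{sde}
\begin{aligned}
dX_t&=\frac1\eps Y_t\,dt\,, & X_0&=x_0\,,\\
dY_t&=-\frac1{\eps^2}\gamma Y_t\,dt-\frac1\eps\nabla V(X_t)\,dt+\frac1{\sqrt\eps}\sigma\,dW_t\,, & Y_0&=y_0\,.
\end{aligned}
\end{equation}
Here $0<\eps\le1$, $W$ is a Brownian motion in $\R^n$, the matrix $\gamma$ is symmetric positive definite, and $2\gamma=\bar\beta\sigma\sigma^\top$. We write
\[
H(x,y)=\tfrac12|y|^2+V(x)\,,\qquad |v|_\gamma^2=v\cdot\gamma v\,,\qquad
\theta=\eps/\bar\beta\,,\qquad \omega=\eps\log(1/\eps)\,,
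\]
so that $\theta$ is the target temperature. \emph{Throughout, $V$ is locally Lipschitz on an open set $\cO\ni x_0$ of $\R^n$ and has compact sublevel sets.} This includes the smooth coercive potentials of \cite{BHNS}.

A vector $a$ is a Fr\'echet subgradient at $x$ if $V(x')\ge V(x)+a\cdot(x'-x)+o(|x'-x|)$. The \emph{limiting subdifferential} $\partial V(x)$ consists of all limits of Fr\'echet subgradients at points tending to $x$. Its convex hull $\partial_cV(x)$ is the \emph{Clarke subdifferential}. Both maps are locally bounded and have closed graphs \cite{RW}. A \emph{critical value} is a number $V(x)$ with $0\in\partial_cV(x)$. On the null set where $V$ is not differentiable, we let $\nabla V(x)$ be the shortest element of $\partial_cV(x)$.

The force is bounded on sublevel sets. Up to the exit time from such a set, Girsanov's theorem gives a weak solution of \eqref{sde} that is unique in law and absolutely continuous with respect to the force-free Gaussian process. In particular, $X$ almost surely spends zero time in any given null set. Since $X$ is $C^1$, the ordinary chain rule applies to locally Lipschitz functions of $X$. It gives
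\begin{equation}\label{energy}
dH(X_t,Y_t)=\frac1{\eps^2}\bigl(\theta\tr\gamma-|Y_t|_\gamma^2\bigr)dt+\frac1{\sqrt\eps}Y_t\cdot\sigma\,dW_t\,,
\end{equation}
which rules out explosion.

\subsection{Two classes of potentials}

\begin{defn}
The potential \emph{obeys the chain rule} if, for every Lipschitz curve $z$ in $\cO$ and almost every $t$,
\begin{equation}\label{chain}
\frac d{dt}V(z(t))=a\cdot\dot z(t)\qquad\text{for all }a\in\partial_cV(z(t))\,.
\end{equation}
It is \emph{tame} if its restriction to each sublevel set is definable in an o-minimal expansion of the real field \cite{vdDM}.
\end{defn}

The chain rule holds for $C^1$ functions, for convex and concave functions, and for sums of these \cite{BP}. Tame potentials also obey it \cite[Thm.~5.8]{DDKL}, and they have finitely many critical values below any level \cite{BDLS}. Real-analytic potentials are tame. So are potentials built from finitely many arithmetic operations, maxima, exponentials and logarithms. Examples are regularised losses of networks with rectifier, sigmoid or softmax units, and Lennard-Jones clusters in a harmonic trap.

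\section{Steepest descent limit}\label{sec:limit}

The two equations in \eqref{sde} combine to
\begin{equation}\label{balance}
\gamma\,dX_t=-\nabla V(X_t)\,dt+\sqrt\eps\,\sigma\,dW_t-\eps\,dY_t\,.
\end{equation}

\subsection*{Bounded time intervals}

If we drop the last two terms of \eqref{balance} and allow the force to be averaged, we obtain the Clarke inclusion $-\gamma\dot z\in\partial_cV(z)$. It has spurious solutions: a path may rest forever at a point near which the slope of $V$ is bounded away from zero. We show that the Langevin dynamics obeys the stricter law
\begin{equation}\label{incl}
-\gamma\dot z(t)\in\partial V(z(t))\qquad\text{for almost every }t\,.
\end{equation}
Its relation to curves of maximal slope is studied in \cite{DIL}. For $V\in C^1$ it is the gradient flow $\dot z=-\gamma^{-1}\nabla V(z)$. Let $\cS$ be the set of Lipschitz solutions of \eqref{incl} on $[0,\infty)$ with $z(0)=x_0$.

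\begin{thm}[Selection]\label{thm:select}
Let $V$ obey the chain rule. Then $\cS$ is nonempty and, for every $T>0$,
\[
\inf_{z\in\cS}\,\sup_{0\le t\le T}|X_t-z(t)|\longrightarrow0\qquad\text{in probability as }\eps\to0\,.
\]
\end{thm}

A one-sided bound on the curvature restores uniqueness and the rate.

\begin{thm}[Rate]\label{thm:rate}
Let $\cO=\R^n$ and let $V+\frac\lambda2|\cdot|_\gamma^2$ be convex for some $\lambda\ge0$. Then $\cS$ has a single element $z$, and for all $T>0$ and $\eps\le1$,
\[
\bE\Bigl[\sup_{0\le t\le T}|X_t-z(t)|^2\Bigr]\le C\,\eps\,(\eps+T)\,e^{8\lambda T}\,,
\]
where $C$ depends only on $\gamma$, $\bar\beta$ and $H(x_0,y_0)-\min V$. If the solutions for all $\eps$ are defined pathwise from one Brownian motion, as they are when $\nabla V$ is locally Lipschitz, then the supremum also tends to zero almost surely.
\end{thm}

\subsection*{Growing time intervals}

The classical way to control a gradient path for long times is to bound $\int|\nabla V|\,dt$. This cannot work here. In a quadratic well the integrand stays of order $\sqrt\eps$, and at a kink it stays of order one. We use instead the cancellation that the fluctuation-dissipation relation provides.

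On long intervals the process may leave a saddle point at which a solution of \eqref{incl} ends. To cover every initial point, we allow descent paths to be broken at critical levels, and we parametrise them by energy.

\begin{defn}
A \emph{descent line} from $x_0$ is a continuous map $\Gamma\colon[v_*,V(x_0)]\to\cO$, for some $v_*\le V(x_0)$, with the following two properties.
\begin{enumerate}
\item[(a)] $\Gamma(V(x_0))=x_0$, and $V(\Gamma(v))=v$ for all $v$.
\item[(b)] If $[v',v]\subset(v_*,V(x_0))$ contains no critical value, then some solution $z$ of \eqref{incl} runs from level $v$ to level $v'$ with $z(t)=\Gamma(V(z(t)))$.
\end{enumerate}
We extend $\Gamma$ to $\R$ by its values at the two endpoints.
\end{defn}

\begin{thm}[Long times]\label{thm:long}
Let $V$ be tame, and let $T_\eps\,\eps\log(1/\eps)\to0$ as $\eps\to0$.
\begin{enumerate}
\item[(i)] For every $N\ge1$ there are a constant $C$ and a continuous increasing function $\Psi$ with $\Psi(0)=0$ such that, for small $\eps$, with probability at least $1-\eps^N$,
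\begin{equation}\label{length}
|X_t-X_s|\le\Psi\bigl(|V(X_s)-V(X_t)|+\omega\bigr)+C\sqrt{\omega(t-s)}
\quad\text{for all }0\le s\le t\le1/\eps\,.
\end{equation}
\item[(ii)] With the infimum taken over all descent lines from $x_0$,
\[
\inf_\Gamma\,\sup_{0\le t\le T_\eps}\bigl|X_t-\Gamma(V(X_t))\bigr|\longrightarrow0\qquad\text{in probability.}
\]
\item[(iii)] If every $z\in\cS$ converges to a local minimiser of $V$, which may be degenerate and non-isolated, then
\[
\inf_{z\in\cS}\,\sup_{0\le t\le T_\eps}|X_t-z(t)|\longrightarrow0\qquad\text{in probability.}
\]
\end{enumerate}
\end{thm}

Theorems~\ref{thm:select} and~\ref{thm:rate} are proved in Appendix~\ref{app:finite}, and Theorem~\ref{thm:long} in Appendix~\ref{app:long}.

\section{Examples}\label{sec:examples}

In both examples $n=2$, $\gamma=I$, $\sigma=\sqrt2\,I$ and $\bar\beta=1$.

\subsection{A spurious critical point}

Let $V$ be given in a large disc by
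\[
V(x)=|x_1|+|x_2|-2\max(x_1-|x_2|,0)\,.
\]
All four vectors $(\pm1,\pm1)$ occur as gradients arbitrarily near the origin, so $0\in\partial_cV(0)$. Every descent path that starts in the left half of the disc reaches the origin in finite time. The Clarke inclusion allows it to wait there for any length of time.

Now consider \eqref{incl} with $x_0=(-1,0)$. Off the horizontal axis, every subgradient satisfies $a_2\operatorname{sign}(x_2)\ge1$, so solutions stay on the axis. On the axis, every Fr\'echet subgradient has $a_1=-1$, because $V(x_1,0)=-x_1$. Hence $(-1,0)$ is the only limiting subgradient with $a_2=0$, and within the disc the only solution is $z(t)=(t-1,0)$. By Theorem~\ref{thm:select}, the limit of the Langevin dynamics crosses the origin without delay.

\subsection{Entropic drift and optimality of the horizon}

Let
\[
V(x)=|x_2|^{4+x_1}\qquad\text{on }[-\tfrac12,\tfrac12]^2\,.
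\]
Using semialgebraic cutoffs, extend $V$ to a nonnegative, coercive, tame $C^2$ function with bounded Hessian. Take $x_0=y_0=0$. The origin is a global minimiser, so the only element of $\cS$ and the only descent line are constant. The thermal width of the valley is $\eps^{1/(4+x_1)}$. Its variation creates an entropic force of order $\omega$, as the next proof shows.

\begin{prop}\label{prop:sharp}
For every $c>0$, the probability that $\sup_{t\le c/\omega}|X_t|\ge\min(1/2,c/30)$ tends to one. Thus parts (ii) and (iii) of Theorem~\ref{thm:long} fail for $T_\eps=c/(\eps\log(1/\eps))$, even with a Lipschitz force.
\end{prop}

\begin{proof}
Denote components by superscripts. Let $\tau$ be the minimum of $c/\omega$ and the first time at which $|X^1|=1/2$ or $|X^2|=\eps^{1/5}$. The last alternative implies $V(X_\tau)\ge\eps^{9/10}$, so by \eqref{mono} below its probability tends to zero. Before time $\tau$,
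\[
-\partial_1V=\bigl|\log|x_2|\bigr|\,V\ge\tfrac1{25}\log(1/\eps)\,x_2\,\partial_2V\,.
\]
Multiplying the second component of \eqref{balance} by $X^2$ gives
\[
\int_0^\tau X^2\,\partial_2V\,dt=\int_0^\tau|Y^2|^2dt-\tfrac12|X^2_\tau|^2-\eps X^2_\tau Y^2_\tau+\sqrt{2\eps}\int_0^\tau X^2\,dW^2 .
\]
The last three terms are $O(\eps^{1/5})$ in probability. Apply the bound on $I_2$ in Proposition~\ref{prop:diss} with $A=-e_2e_2^\top$, and use $0\le V(X)\le C\omega$. With probability tending to one, it shows that the first term is at least $\eps\tau-C\omega$. Since $\eps\tau\to0$, the first component of \eqref{balance} yields $X^1_\tau\ge\omega\tau/25-o(1)$ in probability. This proves the claim, whether $\tau=c/\omega$ or $|X^1_\tau|=1/2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The gradient descent limit of the two-temperature Langevin equation does not depend on continuity of the force. In a tame landscape it also persists far beyond the reach of Gronwall's inequality. On time scales shorter than $1/(\eps\log(1/\eps))$, the noise can choose between descent lines and affect the time spent at critical points, but it cannot move the system along a level set. The horizon is optimal for the class of tame potentials, although particular potentials allow longer ones.

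Some questions remain open. The convergence in Theorems~\ref{thm:select} and~\ref{thm:long} is in probability, and we give no rate for it. When $\cS$ has several elements, we do not identify their probabilities. We also do not know whether the chain rule can be dropped from Theorem~\ref{thm:select}. Inequality \eqref{limitineq} does not use it, and with $a=0$ it shows that, for any locally Lipschitz potential, a limit path can rest only where $0\in\partial V$.

\appendix

\section{Pathwise dissipation inequalities}\label{app:diss}

Replace $V$ by $\min(V,V(x_0)+1)$, extended to $\R^n$ by the constant $V(x_0)+1$. The new potential is globally Lipschitz, say with constant $L$, and it is constant outside a compact set. It is definable if $V$ is tame. We check after the next proof that the replacement is harmless. Constants $c,C>0$ may change from line to line and do not depend on $\eps$. Put $t_0=\eps^{3/2}$ and $Z=(X,Y)$.

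\begin{prop}\label{prop:diss}
Let $N\ge1$, let $q\ge2$ be an even integer, and put $p=q/(q-1)$. There are $C,\eps_0>0$ with the following property. Let $\eps\le\eps_0$, and let $\xi\colon\R^n\to\R^n$ and $A\colon\R^n\to\R^{n\times n}$ be Borel maps with $|\xi|\le\eps^{-1/2}$ and $|A|\le\eps^{-2}$. Then, with probability at least $1-\eps^N$,
\begin{equation}\label{layer}
|X_t-x_0|\le C\omega\,,\ \ |Y_t|\le C\quad(t\le t_0)\,,\qquad
|Y_t|^2\le C\omega\quad(t_0\le t\le1/\eps)\,,
\end{equation}
and, for all $t_0\le s\le t\le1/\eps$, each of the integrals
\begin{align*}
I_1(\xi)&=\int_s^t\bigl(2\,\xi\cdot\gamma\dot X-|\xi|_\gamma^2\bigr)\,dr\,,\\
I_2(A)&=\int_s^t\bigl(2\,Y\cdot AY-2\theta\tr A-\eps^2|AY|_{\gamma^{-1}}^2\bigr)\,dr\,,\\
I_3(\xi)&=\int_s^t\bigl(2\,\xi\cdot\nabla V-2\,Y\cdot(D\xi)Y-p|\xi|_\gamma^2\bigr)\,dr
\qquad\text{(if $\xi$ is Lipschitz)}
\end{align*}
is at most $p\bigl(V(X_s)-V(X_t)\bigr)+C\omega$. The coefficients are evaluated at $X_r$.
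\end{prop}

\begin{proof}
\emph{Step 1: the momentum.} By variation of constants,
\[
|Y_t|\le e^{-ct/\eps^2}|y_0|+C\eps+\sqrt\eps\,|\tilde Y_{t/\eps^2}|\,,
\]
where $\tilde Y$ is an Ornstein--Uhlenbeck process, started at zero, whose law does not depend on $\eps$. Its suprema over unit intervals have uniformly Gaussian tails. A union bound over $O(\eps^{-3})$ intervals shows that the last term is at most $C\sqrt\omega$ on $[0,1/\eps]$, with probability at least $1-\eps^{N+1}$. This gives the bounds on $Y$ in \eqref{layer}. Integrating $Y/\eps$ over $[0,t_0]$ gives the bound on $X$. On this event, $|Z_t|\le\eps^{-3}$ for $t\le1/\eps$.

\emph{Step 2: a Feynman--Kac estimate.} For a vector field $b(x,y)$, set
\[
G_b=2(b\cdot y-\theta\dv_yb)-\eps^2|b|_{\gamma^{-1}}^2\,.
\]
The choices $b=\gamma\xi(x)/\eps$ and $b=A(x)y$ give the integrands of $I_1$ and $I_2$. For $0\le\chi\in C_c^\infty(\R^{2n})$ and $w\in\R^{2n}$, define
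\[
F_t(w)=\bE_w\Bigl[\chi(Z_t)\exp\Bigl(\frac1{q\theta}\Bigl(\frac1p\int_0^tG_b(Z_r)\,dr+H(Z_t)-H(w)\Bigr)\Bigr)\Bigr].
\]
We claim that
\begin{equation}\label{FK}
\int F_t^q\,dw\le\int\chi^q\,dw\,.
\end{equation}

Suppose first that $V$ is smooth and $b\in C_c^\infty$, and let $d\mu=e^{-H/\theta}dw$. Integration by parts in $y$ and Young's inequality give, for Schwartz functions $f$,
\begin{equation}\label{form}
\int G_bf^2\,d\mu=\int\bigl(4\theta f\,b\cdot\nabla_yf-\eps^2|b|_{\gamma^{-1}}^2f^2\bigr)d\mu
\le\frac{4\theta^2}{\eps^2}\int|\nabla_yf|_\gamma^2\,d\mu\,.
\end{equation}
The function $u_t=e^{H/(q\theta)}F_t$ solves $\partial_tu=\mathcal Lu+G_bu/(pq\theta)$, where
\[
\mathcal L=\frac1\eps\bigl(y\cdot\nabla_x-\nabla V\cdot\nabla_y\bigr)+\frac1{\eps^2}\bigl(\theta\gamma:\nabla_y^2-\gamma y\cdot\nabla_y\bigr).
\]
It is a Schwartz function, locally uniformly in $t$. Indeed, $u_0\in C_c^\infty$, the noise is additive, and the drift is linear up to a term that is bounded together with all its derivatives. The first part of $\mathcal L$ is a vector field that preserves $\mu$, and the second is symmetric. Since $(q-1)/q^2=1/(pq)$, we obtain
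\[
\frac1q\frac d{dt}\int u^q\,d\mu=-\frac{4\theta}{pq\,\eps^2}\int|\nabla_yu^{q/2}|_\gamma^2\,d\mu+\frac1{pq\theta}\int G_bu^q\,d\mu\,.
\]
By \eqref{form} the right side is nonpositive, which proves \eqref{FK}.

In the general case, mollify $V$, and mollify and cut off $b$. Then $V$ converges uniformly, while $\nabla V$ and $G_b$ converge almost everywhere and locally boundedly. Use Girsanov's formula to write $F_t(w)$ as an expectation for the force-free process. That process has a density at each positive time, so the random variable under the expectation converges in probability. Two applications of Fatou's lemma give \eqref{FK}.

\emph{Step 3: the bounds on $I_1$ and $I_2$.} By scaling, the transition density of the force-free process at time $\eps^2$ is at most $C\eps^{-2n}$. The Girsanov density over a time interval of length $\eps^2$ has second moment at most $e^{C\eps}$. For $t_0\le s\le t$, the Markov property at time $s-\eps^2$, H\"older's inequality and \eqref{FK} therefore give
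\[
\bE\,F_{t-s}(Z_s)\le C\Bigl(\eps^{-2n}\int\chi^q\,dw\Bigr)^{1/q}.
\]
Choose $\chi=1$ on the ball of radius $\eps^{-3}$, with $\int\chi^q\le C\eps^{-6n}$. By Markov's inequality, for any $K>0$,
\[
\bP\Bigl(\frac1p\int_s^tG_b\,dr>H(Z_s)-H(Z_t)+K\omega\,,\ |Z_t|\le\eps^{-3}\Bigr)\le C\eps^{(K\bar\beta-8n)/q}.
\]
For large $K$ we may sum this over all pairs $s\le t$ in a grid of mesh $\eps^4$ in $[t_0,1/\eps]$. On the event of Step~1, replacing $H$ by $V$ costs $C\omega$. On that event we also have $|G_b|\le C\eps^{-2}$ and $|\dot X|\le1/\eps$ after time $t_0$. The inequality thus extends from the grid to all $s,t$ at a further cost $C\eps^2$.

\emph{Step 4: the bound on $I_3$.} Multiply \eqref{balance} by $\xi(X_t)$ and integrate the last term by parts. This gives
\[
I_3(\xi)=I_1(-\xi)+Q_t-Q_s-2\eps\bigl[\xi(X_r)\cdot Y_r\bigr]_{r=s}^{r=t}\,,
\]
where
\[
Q_t=2\sqrt\eps\int_0^t\xi\cdot\sigma\,dW-(p-1)\int_0^t|\xi|_\gamma^2\,dr\,.
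\]
The boundary term is at most $C\sqrt{\eps\omega}\le C\omega$ in absolute value. The process $\exp((p-1)Q_t/(4\theta))$ is a martingale. So, with probability at least $1-\eps^{N+1}$, we have $Q_t-Q_s\le C\omega$ for all grid points $s\le t$. On each grid cell, the drift of $Q$ contributes $O(\eps^3)$ and its quadratic variation is $O(\eps^4)$. The probability that $Q$ oscillates by more than $\eps$ on some cell is therefore at most $C\eps^{-5}e^{-c/\eps^2}$. The bound on $I_1(-\xi)$ completes the proof.
\end{proof}

Taking $\xi=0$ and using \eqref{layer}, we find that the energy is almost decreasing. With probability at least $1-\eps^N$,
\begin{equation}\label{mono}
V(X_t)\le V(X_s)+C\omega\qquad\text{for all }0\le s\le t\le1/\eps\,.
\end{equation}
On this event $X$ stays in the open set $\{V<V(x_0)+1\}$, where the potential was not changed. By uniqueness in law up to the exit time, it suffices to prove Theorems~\ref{thm:select} and~\ref{thm:long} for the process with the modified potential.

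\section{Proof of Theorems~\ref{thm:select} and~\ref{thm:rate}}\label{app:finite}

\subsection{Test fields at the thermal scale}

Near a spurious critical point, no continuous vector field is a uniform direction of ascent. Such a field does exist on the length scale $\theta$ once its divergence is taken into account. For a ball $B$, we write $2B$ for the concentric ball of twice the radius, and similarly for other factors.

\begin{lem}\label{lem:thermal}
Let $U$ be $L'$-Lipschitz on $\R^n$, let $B$ be an open ball, and suppose that $\dist(0,\partial U)\ge d>0$ on $2B$. There is $K=K(n,L',d)$ such that, for all small $\theta$, some Lipschitz field $\xi$ on $\R^n$ satisfies
\[
|\xi|\le K\,,\qquad |D\xi|\le K/\theta\,,\qquad
\xi\cdot\nabla U-\theta\dv\xi\ge1\quad\text{almost everywhere on }B\,.
\]
\end{lem}

\begin{proof}
Let $r=R\theta$, with $R$ to be fixed below. For each lattice point $u\in\theta\mathbb Z^n\cap\frac32B$, let $u'$ minimise $U(x)+d|x-u|^2/(4r)$ over the ball $|x-u|\le r$, which lies in $2B$ for small $\theta$. At an interior minimiser, $U$ would have a Fr\'echet subgradient of norm at most $d/2$. Hence
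\[
|u'-u|=R\theta\,,\qquad U(u')\le U(u)-dR\theta/4\,.
\]
Choose a smooth function $0\le\varphi\le1$ that equals one on $[-1,1]^n$ and vanishes outside the ball of radius $\rho=2\sqrt n$. Define
\[
\xi(x)=\sum_ue^{(U(x)-U(u))/\theta}\,\frac{u-u'}\theta\int_0^1\varphi\Bigl(\frac{x-u+s(u-u')}\theta\Bigr)ds\,.
\]
Only points with $|x-u|\le(R+\rho)\theta$ contribute, and there are at most $M=(2R+2\rho+1)^n$ of them. So $|\xi|$ and $\theta|D\xi|$ are bounded in terms of $n,L',R$. The fundamental theorem of calculus in $s$ gives, almost everywhere,
\[
\xi\cdot\nabla U-\theta\dv\xi=\sum_ue^{(U(x)-U(u))/\theta}\Bigl[\varphi\Bigl(\frac{x-u}\theta\Bigr)-\varphi\Bigl(\frac{x-u'}\theta\Bigr)\Bigr].
\]
For $x\in B$, the nearest lattice point provides a positive term of size at least $e^{-L'\rho}$. The negative terms add up to at most $Me^{L'\rho-dR/4}$. Fix $R$ so large that this is at most $\frac12e^{-L'\rho}$, and multiply $\xi$ by $2e^{L'\rho}$.
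\end{proof}

\subsection{Identification of the limit}

We state the compactness argument for arbitrary time windows, since it is needed again in Appendix~\ref{app:long}.

\begin{lem}\label{lem:compact}
Let the original potential obey the chain rule. Let $\eps_m\to0$, and let $E_m$ be events for the corresponding processes with $\inf_m\bP(E_m)>0$. Along a subsequence, there are sample paths $X^m$ from $E_m$ that satisfy \eqref{mono} and have the following property. For any $s_m\in[0,1/(2\eps_m)]$, the paths $t\mapsto X^m_{s_m+t}$ are relatively compact for locally uniform convergence, and each limit is a Lipschitz solution of \eqref{incl} on $[0,\infty)$.
\end{lem}

\begin{proof}
Call $(a,B,d)$ a \emph{test} if $a$ is a rational vector with $|a|\le L+1$, $B$ is an open ball with rational centre and radius, $d>0$ is rational, and $\dist(a,\partial V)\ge d$ on $2B$. Given a test, let $\xi$ and $K$ come from Lemma~\ref{lem:thermal} with $U(x)=V(x)-a\cdot x$ and $L'=2L+1$. Put
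\[
\kappa=\kappa(d)=1/(|\gamma|K^2)\,,\qquad\eta=\gamma^{-1}a+\kappa\xi\,.
\]
Almost everywhere on $B$,
\begin{equation}\label{pointwise}
\begin{aligned}
2\eta\cdot\nabla V-2\theta\dv\eta-|\eta|_\gamma^2
&=2a\cdot\gamma^{-1}\nabla V-|a|_{\gamma^{-1}}^2+2\kappa(\xi\cdot\nabla U-\theta\dv\xi)-\kappa^2|\xi|_\gamma^2\\
&\ge2a\cdot\gamma^{-1}\nabla V-|a|_{\gamma^{-1}}^2+\kappa\,.
\end{aligned}
\end{equation}

For each test and each $q$, consider the event that Proposition~\ref{prop:diss} holds for the field $\eta$ and the matrix $A=\eps^{-1/4}D\eta$, and that $X$ spends zero time in the exceptional set of \eqref{pointwise}. Consider also the event \eqref{mono}, and the event that $|W_t-W_s|\le\eps^{-1/4}$ whenever $s,t\le1/\eps$ and $|t-s|\le1$. These are countably many events, and the probability of each tends to one. By a diagonal argument we can choose a subsequence and paths from $E_m$ that belong to each of them for all large $m$.

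Along these paths, \eqref{balance} and \eqref{layer} give
\begin{equation}\label{approx}
\gamma(X_t-X_s)=-\int_s^t\nabla V(X_r)\,dr+o(1)\,,
\end{equation}
uniformly over subintervals of $[0,1/\eps]$ of bounded length. Together with \eqref{mono}, this proves relative compactness. Any limit $z$ is Lipschitz and stays in $\{V\le V(x_0)\}$. The difference quotient $-\gamma(z(t)-z(s))/(t-s)$ lies in the closed convex hull of the values of $\nabla V$ on any neighbourhood of $z([s,t])$. By upper semicontinuity of $\partial_cV$, we get $-\gamma\dot z\in\partial_cV(z)$ almost everywhere.

Fix a test and a value of $q$. After time $t_0$ we have $\eps^2|AY|^2\le C\eps^{-1/2}\omega\to0$. Since $V$ is bounded, the estimate for $I_2(A)$ shows that, on intervals of bounded length,
\[
\int_s^t\bigl(Y\cdot(D\eta)Y-\theta\dv\eta\bigr)dr\le C\eps^{1/4}.
\]
Combining this with the estimate for $I_3(\eta)$, we find
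\[
\int_s^t\bigl(2\eta\cdot\nabla V-2\theta\dv\eta-p|\eta|_\gamma^2\bigr)dr\le p\bigl(V(X_s)-V(X_t)\bigr)+o(1)\,.
\]
Insert \eqref{pointwise} and \eqref{approx}, let $m\to\infty$, and then let $q\to\infty$, so that $p\to1$. As $\eta$ is bounded uniformly in $\eps$, we obtain
\begin{equation}\label{limitineq}
V(z(s))-V(z(t))\ge2a\cdot\bigl(z(s)-z(t)\bigr)+\bigl(\kappa(d)-|a|_{\gamma^{-1}}^2\bigr)(t-s)
\end{equation}
whenever $0<s<t$ and $z([s,t])\subset B$.

Now let $t>0$ be a time at which \eqref{chain} holds and $a_0=-\gamma\dot z(t)$ belongs to $\partial_cV(z(t))$. Almost every time is of this kind, and
\begin{equation}\label{dissip}
\frac d{dt}V(z(t))=-|\dot z(t)|_\gamma^2\,.
\end{equation}
Suppose that $a_0\notin\partial V(z(t))$. Since the graph of $\partial V$ is closed, there are $B\ni z(t)$ and $d$ such that $(a,B,d)$ is a test for all rational $a$ near $a_0$. Differentiating \eqref{limitineq} and letting $a\to a_0$ gives
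\[
-\frac d{dt}V(z(t))\ge|\dot z(t)|_\gamma^2+\kappa(d)\,,
\]
which contradicts \eqref{dissip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Lemma~\ref{lem:compact}, applied to sure events and $s_m=0$, shows that $\cS$ is nonempty. If convergence fails, there are $\delta>0$ and $\eps_m\to0$ for which the infimum exceeds $\delta$ with probability at least $\delta$. Applying the lemma to these events gives a contradiction.
\end{proof}

\subsection{The semiconvex case}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Here we work with the original potential. It obeys the chain rule, and
\begin{equation}\label{monotone}
(a-a')\cdot(x-x')\ge-\lambda|x-x'|_\gamma^2\qquad\text{for }a\in\partial_cV(x)\,,\ a'\in\partial_cV(x')\,.
\end{equation}
A solution $z\in\cS$ exists by Theorem~\ref{thm:select} and is unique by Gronwall's inequality. By \eqref{dissip} we have $\int_0^\infty|\dot z|_\gamma^2\,dt\le V(x_0)-\min V$. Taking expectations in \eqref{energy} after localisation, and then applying the Burkholder--Davis--Gundy inequality to the same identity, gives
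\begin{equation}\label{Ybounds}
\bE\int_0^T|Y_t|^2dt+\eps^2\,\bE\sup_{t\le T}|Y_t|^2\le C\eps(\eps+T)\,.
\end{equation}
Let $D=X-z$ and $f(T)=\bE\sup_{t\le T}|D_t|_\gamma^2$, which is finite by \eqref{Ybounds}. From \eqref{balance},
\[
d\bigl(\tfrac12|D|_\gamma^2+\eps D\cdot Y\bigr)=\bigl(-D\cdot(\nabla V(X)+\gamma\dot z)+|Y|^2-\eps Y\cdot\dot z\bigr)dt+\sqrt\eps\,D\cdot\sigma\,dW .
\]
By \eqref{monotone}, the first drift term is at most $\lambda|D|_\gamma^2$. Moreover $\eps|D\cdot Y|\le\frac14|D|_\gamma^2+C\eps^2|Y|^2$. The expected supremum of the martingale is at most $C\sqrt{\eps Tf(T)}\le\frac18f(T)+C\eps T$. Hence
\[
\tfrac18f(T)\le\lambda\int_0^Tf(t)\,dt+C\eps(\eps+T)\,,
\]
and Gronwall's inequality gives the stated bound.

For almost sure convergence, fix a continuous path $W$. Work on $[0,T]$ up to the first time $\tau_\eps$ at which $V(X)=V(x_0)+1$, so that the force is bounded. Variation of constants and an integration by parts give $\eps|Y_t|\le C\sqrt\eps\,(1+\sup_{r\le T}|W_r|)$. By \eqref{balance}, the path $R_t=x_0-\gamma^{-1}\int_0^t\nabla V(X_r)\,dr$ satisfies $\sup|X-R|\to0$. Then \eqref{monotone} yields
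\[
\frac d{dt}|R-z|_\gamma^2\le2\lambda|R-z|_\gamma^2+o(1)\,.
\]
So $X-z\to0$ uniformly on $[0,T\wedge\tau_\eps]$. Since $V(z)\le V(x_0)$, it follows that $\tau_\eps>T$ for small $\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:long}}\label{app:long}

\subsection{A Kurdyka--{\L}ojasiewicz inequality with Lipschitz directions}

We use three standard properties of o-minimal structures \cite{vdDM}. Sets and functions described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection. A definable function of $h>0$ is $C^1$ and monotone for small $h$, and so has a limit in $[-\infty,\infty]$ as $h\to0$. We also need the following result.

\begin{thm}[{Fefferman and Shvartsman \cite[Thm.~1.1]{FS}}]\label{thm:FS}
Let $F$ assign a nonempty compact convex subset of $\R^n$ to each point of a metric space. Suppose that the restriction of $F$ to any set of at most $2^n$ points has a $\lambda$-Lipschitz selection. Then $F$ has a $C_n\lambda$-Lipschitz selection, where $C_n$ depends only on $n$.
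\end{thm}

The Kurdyka--{\L}ojasiewicz inequality provides a direction of sufficiently steep ascent at each point separately. The next lemma chooses these directions with a universal Lipschitz constant, which is what the term $Y\cdot(D\xi)Y$ in $I_3$ requires.

\begin{lem}\label{lem:KL}
Let $V$ be Lipschitz and definable on $\R^n$. Let $v\in\R$, and suppose that $\{|V-v|\le\delta\}$ is bounded for some $\delta>0$. Then there is a summable sequence $(g_k)_{k\ge k_0}$, with $g_k\ge2^{-k}$, such that for each $h=\pm2^{-k}$, $k\ge k_0$, some $3C_n$-Lipschitz field $\xi_h$ on $\R^n$ satisfies
\[
|\xi_h|\le g_k\,,\qquad
\xi_h\cdot\nabla V\ge|h|/4\quad\text{almost everywhere on }\bigl\{\tfrac12\le(V-v)/h\le4\bigr\}\,.
\]
\end{lem}

\begin{proof}
We may assume $v=0$. By changing the signs of $V$ and $\xi_h$, it suffices to treat $h>0$. We let $h$ vary continuously. Let $S_h$ be the set of points at which $V$ is differentiable and $h/2\le V\le4h$. If $S_h$ is empty for all small $h$, there is nothing to prove. Otherwise it is nonempty for all small $h$.

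Put $m=2^n$. Given $u=(u_1,\dots,u_m)\in S_h^m$, call vectors $w_1,\dots,w_m$ \emph{admissible} if
\[
|w_i-w_j|\le3|u_i-u_j|\,,\qquad w_i\cdot\nabla V(u_i)\ge h/4\qquad\text{for all }i,j\,.
\]
Define
\[
G(h,u)=\min\bigl(1,\inf\{\max_i|w_i|:w\text{ admissible}\}\bigr)\,,\qquad g(h)=\sup_{u\in S_h^m}G(h,u)\,,
\]
with $\inf\emptyset=\infty$. These functions are definable and positive. Choose a definable curve $u(h)\in S_h^m$ with $G(h,u(h))\ge g(h)/2$. We show that its velocities nearly give admissible vectors.

Let $f$ be a bounded definable scalar function of $h$. If $f(h)/h$ has a finite limit, then $f'(h)$ has the same limit, by l'H\^opital's rule. If $f(h)/h$ does not tend to zero, then $ch\le|f(h)|\le C$ for small $h$. In that case l'H\^opital's rule gives $\lim hf'/f=\lim\log|f|/\log h\in[0,1]$. In all cases,
\begin{equation}\label{hardy}
|hf'(h)|\le2|f(h)|+o(h)\,.
\end{equation}

Call $i$ and $j$ equivalent if $u_i(h)-u_j(h)=o(h)$. Choose one representative in each class, let $\pi(i)$ be the representative of $i$, and put $w_i=h\,u_{\pi(i)}'(h)$. Then $w_i=hu_i'+o(h)$. For equivalent indices, $w_i=w_j$. For inequivalent ones, $|u_i-u_j|\ge ch$, and \eqref{hardy} applied to each coordinate gives
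\[
|w_i-w_j|\le2|u_i-u_j|+o(h)\le3|u_i-u_j|\,.
\]
The quotient $V(u_i(h))/h$ has a limit in $[\frac12,4]$. Since $\nabla V$ is bounded, it follows that
\[
w_i\cdot\nabla V(u_i)=h\frac d{dh}V(u_i(h))+o(h)\ge\frac h2+o(h)\,.
\]
So the $w_i$ are admissible for small $h$, and $g(h)/h\le2\max_i|u_i'(h)|$. The coordinates of the $u_i$ are bounded and monotone near zero, hence $g(h)/h$ is integrable there. As $g$ is monotone near zero, we conclude that $g(h)\to0$ and $\sum_kg(2^{-k})<\infty$.

For small $h$ we now have $g(h)<1$, so every $u\in S_h^m$ has admissible vectors of length at most $2g(h)$. Theorem~\ref{thm:FS} therefore applies, with $\lambda=3$, to
\[
F(x)=\{w:|w|\le2g(h)\,,\ w\cdot\nabla V(x)\ge h/4\}\,,\qquad x\in S_h\,.
\]
Extend the resulting selection to $\R^n$ by Kirszbraun's theorem, and project its values onto the ball of radius $2g(h)$. Finally, let $g_k$ be $2^{-k}$ plus the sum of the bounds $2g(2^{-k})$ obtained for the two signs.
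\end{proof}

\subsection{The displacement bound}

\begin{proof}[Proof of Theorem~\ref{thm:long}(i)]
We apply Proposition~\ref{prop:diss}, with $p=2$ and exponent $N+1$, to $O(\log(1/\eps))$ deterministic fields specified below. For small $\eps$, all its conclusions hold simultaneously with probability at least $1-\eps^N$. For $t_0\le s\le t\le1/\eps$, write
\[
\Delta=|V(X_s)-V(X_t)|+\omega\,.
\]

First use $I_1$ with the constant fields $\pm2^{-j}e_i$, where $\eps/2\le2^{-j}\le1$. This gives
\[
|X_t-X_s|\le C\bigl(\alpha(t-s)+\Delta/\alpha\bigr)\qquad\text{for all }\alpha\in[\eps,1]\,.
\]
Since $\Delta/(t-s)\ge\eps^2$, we may take $\alpha=\min(1,\sqrt{\Delta/(t-s)})$ and obtain
\begin{equation}\label{speed}
|X_t-X_s|\le C\sqrt{\Delta(t-s)}+C\Delta\,.
\end{equation}

Next apply Lemma~\ref{lem:KL} at each level $v$ in $J=[\min V,V(x_0)+\frac12]$. Finitely many of the intervals $(v-2^{-k_0(v)},v+2^{-k_0(v)})$ cover $J$, and from now on $v$ ranges over their centres. For a constant $C_1$ to be chosen, $J$ is covered by the \emph{cores} $[v-2C_1\omega,v+2C_1\omega]$ and the \emph{shells}
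\[
v+h\,[1,2]\,,\qquad h=\pm2^{-k}\,,\quad k\ge k_0(v)\,,\quad|h|\ge C_1\omega\,.
\]
If $V(X_s)$ and $V(X_t)$ lie in the same core, then \eqref{speed} gives
\begin{equation}\label{core}
|X_t-X_s|\le C\sqrt{\omega(t-s)}+C\omega\,.
\end{equation}

Suppose instead that they lie in the same shell. For large $C_1$, \eqref{mono} shows that $V(X_r)\in v+h[\frac12,4]$ for all $r\in[s,t]$. Use $I_3$ with $\xi=\kappa\xi_h$ and $\kappa=|h|/(16|\gamma|g_k^2)$. This field is bounded by a constant because $g_k\ge|h|$. By \eqref{layer}, and for large $C_1$, the integrand is for almost every $r$ at least
\[
\tfrac12\kappa|h|-C\kappa\omega-2|\gamma|\kappa^2g_k^2\ge\tfrac14\kappa|h|\,.
\]
Hence $t-s\le C\Delta g_k^2/h^2$. Inserting this into \eqref{speed} and using $\Delta\le2|h|$, we get
\begin{equation}\label{shell}
|X_t-X_s|\le Cg_k\Delta/|h|\le Cg_k\min(1,2^k\Delta)\,.
\end{equation}

For general $s\le t$, divide the interval between $V(X_s)$ and $V(X_t)$ into consecutive pieces, each contained in a different core or shell. By the intermediate value theorem, $V(X)$ takes the values at the division points at increasing times, starting with $s$ and ending with $t$. Summing \eqref{core} and \eqref{shell} over the pieces proves \eqref{length}, with
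\[
\Psi(r)=Cr+C\sum_v\sum_{k\ge k_0(v)}g_k(v)\min(1,2^kr)\,.
\]
By summability of the $g_k(v)$, this function is continuous. It is also concave and increasing, with $\Psi(0)=0$. Times before $t_0$ are covered by \eqref{layer}, after multiplying $\Psi$ by a constant.
\end{proof}

\subsection{Convergence on growing intervals}

\begin{proof}[Proof of Theorem~\ref{thm:long}(ii) and (iii)]
Suppose that one of the two statements fails. Then there are $\delta_0>0$ and $\eps_m\to0$ such that, with probability bounded below, the relevant infimum exceeds $\delta_0$ and \eqref{length} holds. Choose paths $X^m$ from these events as in Lemma~\ref{lem:compact}. Write $T_m$ and $\omega_m$ for the values at $\eps_m$. Then $\omega_mT_m\to0$, and in particular $T_m\le1/(2\eps_m)$ for large $m$. In both cases we show that the infimum tends to zero along a subsequence, which is a contradiction.

(ii) Let $v_m=\min_{t\le T_m}V(X^m_t)$, and assume that $v_m\to v_*$. For $v\in[v_m,V(x_0)]$, let $\tau_m(v)\le T_m$ be the first time at which $V(X^m)=v$. Put $\Gamma_m(v)=X^m_{\tau_m(v)}$, and extend $\Gamma_m$ to $\R$ by its endpoint values. By \eqref{length},
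\[
|\Gamma_m(v)-\Gamma_m(v')|\le\Psi(|v-v'|+\omega_m)+C\sqrt{\omega_mT_m}\,.
\]
The Arzel\`a--Ascoli argument gives a subsequence that converges uniformly to a continuous map $\Gamma$. This map has property (a) of a descent line and is constant on either side of $[v_*,V(x_0)]$. By \eqref{mono} and \eqref{length},
\[
\sup_{t\le T_m}\bigl|X^m_t-\Gamma_m(V(X^m_t))\bigr|\le\Psi(C\omega_m)+C\sqrt{\omega_mT_m}\longrightarrow0\,.
\]

It remains to check property (b). Let $[v',v]\subset(v_*,V(x_0))$ contain no critical value. By Lemma~\ref{lem:compact}, a subsequence of the paths $X^m_{\tau_m(v)+\,\cdot}$ converges to a solution $z$ of \eqref{incl} with $z(0)=\Gamma(v)$. On the compact set $\{v'\le V\le v\}$, the Clarke subgradients are bounded away from zero. By \eqref{dissip}, $z$ therefore reaches level $v'$ at a finite time $S$. For $t\le S$, apply \eqref{length} to the two times $\tau_m(v)+t$ and $\tau_m(V(z(t)))$. They differ by at most $T_m+S$, and the difference of the energies tends to zero. In the limit we obtain $z(t)=\Gamma(V(z(t)))$.

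(iii) By Lemma~\ref{lem:compact}, we may assume that $X^m$ converges locally uniformly to some $z\in\cS$. By hypothesis, $z(t)$ tends to a local minimiser $x_*$. Let $\delta>0$ be so small that $V\ge V(x_*)$ on the closed ball of radius $4\delta$ about $x_*$. Choose $S$ such that
\[
|z(t)-x_*|\le\delta\quad\text{for }t\ge S\,,\qquad\Psi\bigl(V(z(S))-V(x_*)\bigr)\le\delta\,.
\]
Consider times $t\in[S,T_m]$ up to the first exit of $X^m$ from this ball. By \eqref{mono},
\[
V(x_*)\le V(X^m_t)\le V(z(S))+o(1)\,.
\]
So \eqref{length} gives $|X^m_t-X^m_S|\le\delta+o(1)$, and hence $|X^m_t-x_*|\le2\delta+o(1)$, uniformly in $t$. For large $m$ the path therefore does not leave the ball during $[S,T_m]$, and
\[
\limsup_{m\to\infty}\,\sup_{t\le T_m}|X^m_t-z(t)|\le3\delta\,.
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

\end{document}
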